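# The Worst-Case Coverage of Nearest Neighbor Matching in Semi-Supervised Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised conformal prediction (SemiCP) scores each unlabeled example by Nearest Neighbor Matching (NNM): it takes the score of the closest labeled example and adds a small correction. We determine what remains of the distribution-free guarantee at nominal miscoverage $\alpha$. For NNM itself almost nothing remains. With 80 labeled and 4000 unlabeled i.i.d. examples, a 90% set can cover less than 0.2% of the time. Clipping the correction at zero restores a guarantee, but of a different order. Under exchangeability alone, the miscoverage is at most $2\sqrt\alpha+1/(n+1)$, where $n$ is the number of labels, and its worst case is $(1+o(1))\sqrt{8\alpha/\log(1/\alpha)}$ as $\alpha\to0$. For matching in any fixed dimension $d\ge2$, the logarithm disappears and the worst case has order $\sqrt\alpha$. Finally, a variant that matches only to the nearest neighbor *from below* has miscoverage at most $\alpha$ at all sample sizes.

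## 1. Introduction

Conformal prediction turns any classifier into prediction sets that contain the true label with probability at least $1-\alpha$, assuming only exchangeability [1]. Small changes to the procedure can destroy this property. For example, the jackknife can have coverage near zero, while the almost identical jackknife+ always has coverage at least $1-2\alpha$ [2].

With few labeled calibration examples, the realized coverage of split conformal prediction varies widely between runs. Zhou et al. [3] reduce this variation with SemiCP, which adds $N$ unlabeled examples to the $n$ labeled ones. Their NNM score matches each unlabeled example to the labeled example with the closest *pseudo score*, the score of the predicted label. The method performs well on image benchmarks. However, its coverage bound contains a bias term that depends on the unknown distribution. This raises a basic question: *how much coverage does matching guarantee when nothing is assumed?*

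We answer this question sharply. The answer depends on two details that look immaterial, namely the sign of the correction and the side on which the neighbor is sought.

| Unlabeled score | Worst-case miscoverage | Theorem |
|---|---|---|
| NNM | $\big(1-O(\tfrac1{\alpha n})\big)\min\{1,\alpha N/n\}$ | 1 |
| Clipped NNM | $(1+o(1))\sqrt{8\alpha/\log(1/\alpha)}$ | 2, 3 |
| Clipped NNM in $\mathbb R^d$, $d\ge2$ fixed | $\Theta(\sqrt\alpha)$ | 2, 4 |
| One-sided matching | at most $\alpha$ | 5 |

*Table 1. Results for $n\ge1/\alpha$ and $N\ge n/\alpha$. In this regime the minimum in the first row equals 1.*

Our contributions are:

- We show that, in the worst case, NNM is nearly as bad as giving every unlabeled example the score $-\infty$. It can fail even when the classifier outputs the true class probabilities.
- We prove a finite-sample, distribution-free guarantee for clipped matching. We find its exact order in every fixed dimension and its leading constant on the line.
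- We show that one-sided matching is valid at the nominal level and still stabilizes coverage when pseudo scores are informative.

## 2. Related work

**Conformal prediction with auxiliary data.** The closest work is [3]. Its bias term is controlled when the true score has a bounded Lipschitz density given the pseudo score. This excludes classifiers of positive accuracy, because the two scores coincide on correctly classified examples. Our upper bounds need no density, and our lower bounds show how large the bias can be.

Other methods obtain guarantees with some slack. Bashari et al. [4] and Min et al. [5] confine the threshold between two labeled order statistics, which bounds the loss of coverage by a chosen tolerance. Wang et al. [6] reweight by empirical likelihood and, for known, bounded and nondegenerate moments, bound the loss by $O(n^{-1/2})$. Bhattacharyya and Barber [7] reweight fixed groups and lose at most the largest weight. None of these results covers matching weights, which depend on the sample and remain random as $n$ grows.

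**Nearest neighbor matching.** In survey terminology, copying a neighbor's value is hot-deck imputation, and taking the preceding record in a sorted file is the sequential hot deck [8]. The NNM correction is a local residual draw [9]. The theory we know of for such estimators [10, 11, 12], and for the mass of a Voronoi cell [13], is asymptotic for a fixed distribution.

The classical tool that is uniform over distributions is Stone's lemma [14], which says that no point is the nearest neighbor of too many others. Coverage needs the opposite statement, that few points are the nearest neighbor of too few. We prove this with a greedy form of Stone's cone argument and combine it with Harrison's inequality for weighted ranks [15]. The bijection behind Theorem 5 is a discrete version of the stationarity of Hammersley's process [16].

## 3. Preliminaries

Fix a classifier $f$ and a score function $S$. Two standard choices are THR, $S(x,y)=1-f_y(x)$, and non-randomized APS, the total probability of the classes at least as probable as $y$.

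The data are $M=n+N+1$ exchangeable pairs $(x_i,y_i)$. They consist of a labeled set $L$ of size $n\ge1$, a further $N\ge1$ unlabeled points, and a test point $t$. Write $s_i=S(x_i,y_i)$ for the true score and $u_i=S(x_i,\hat y_i)$ for the pseudo score, where $\hat y_i$ is the predicted label.

Matching uses a feature $z_i=z(x_i)\in\mathbb R^d$. The default is $z_i=u_i$, but [3] also tests logits and embeddings. We assume throughout that, almost surely, the $z_i$ are distinct and none is equidistant from two others. The *donor* of an unlabeled point $i$ is the labeled point $j$ minimizing $\|z_i-z_j\|$. We consider three unlabeled scores:
$$
\tilde s_i^{\,\rm nnm}=s_j+(u_i-u_j),\qquad 
\tilde s_i^{\,\rm clip}=s_j+(u_i-u_j)_+,\qquad 
\tilde s_i^{\,\rm copy}=s_j .
$$
The first is the NNM score. We call an unlabeled score *dominating* if $\tilde s_i\ge s_j$ always holds, as it does for the other two.

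SemiCP pools the $n$ labeled and $N$ unlabeled scores. It takes $\hat\tau$ to be the $\lceil(1-\alpha)M\rceil$-th smallest, or $+\infty$ if there are too few, and outputs $\{y:S(x_t,y)\le\hat\tau\}$. Hence
$$
y_t\text{ is missed}\iff R:=1+\#\{\text{pooled scores}\ge s_t\}\le\alpha M. \tag{1}
$$

**The trivial bound.** Let $r=\lfloor\alpha M\rfloor$. The labeled scores alone make $R$ at least the usual conformal rank. So for any unlabeled scores whatsoever,
$$
\mathbb P(\text{miss})\le\min\{1,\ r/(n+1)\}. \tag{2}
$$
This is vacuous once $N\ge(n+1)/\alpha$, which is the regime for which SemiCP is designed.

## 4. Method

Section 4.1 treats NNM as published, Section 4.2 its clipped version, and Section 4.3 one-sided matching.

### 4.1 NNM has essentially no guarantee

**Theorem 1 (NNM).** *Consider i.i.d. three-class problems with the THR or APS score, matching on $z=u$, and $r\ge1$.*

*(a) The supremum of the miscoverage of NNM is at least*
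$$
\Big(1-\frac{N}{(n+1)r}\Big)\min\Big\{1,\frac r{n+1}\Big\}.
$$
*If $r>n$, it is also at least $1-q$, where $q=\big(1-\frac{r-n}{n+N}\big)^n$.*

*(b) Let $r>n$ and $\beta\in(0,\frac12)$. There is a sequence of problems in which $f$ is the true conditional law of the label, the error rate of $f$ tends to $\beta$, and the miscoverage has lower limit at least $\beta(1-q)$.*

The proof is in Appendix B.1. Part (a) shows that (2) is sharp for NNM up to a factor $1-O(1/(\alpha n))$. For $\alpha=0.1$ and $N=4000$, we have $q<0.14$ at $n=20$ and $q<0.0013$ at $n=80$. The failure occurs when pseudo scores crowd toward an upper limit. The nearest neighbor then almost always lies above, so almost every correction is negative.

### 4.2 Clipped matching obeys a square-root law

Let $\kappa_d$ be the kissing number, the largest number of unit vectors in $\mathbb R^d$ with pairwise angles at least $60^\circ$. Thus $\kappa_1=2$ and $\kappa_d\le3^d$.

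The *guarded* version of a matching method assigns $+\infty$ to every unlabeled point whose donor would be $t$ if $t$ were labeled. This uses only the test input.

**Theorem 2 (Finite-sample guarantee).** *For every exchangeable law and every dominating score,*
$$
\mathbb P(\text{miss})\le\sqrt{2\kappa_d\,\alpha}+\frac1{n+1}.
$$
*For the guarded version, the last term can be dropped.*

The proof is in Appendix B.2. By analogy with the jackknife+, one might hope to replace the square root by a multiple of $\alpha$. The next two theorems rule this out.

Let $\mathrm{Err}_d(\alpha,n,N)$ be the supremum of the miscoverage of unguarded clipped NNM over all classifiers, score functions, features in $\mathbb R^d$ and exchangeable laws.

**Theorem 3 (Matching on the line).** *As $\alpha\to0$, uniformly over $n\ge1/\alpha$ and $N\ge n/\alpha$,*
$$
\mathrm{Err}_1(\alpha,n,N)=(1+o(1))\sqrt{\frac{8\alpha}{\log(1/\alpha)}} .
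$$

**Theorem 4 (Matching in higher dimension).** *There is a universal $c>0$ such that, for $d\ge2$, $\alpha\le1/200$, $n\ge1/\alpha$ and $N\ge n/\alpha$,*
$$
\mathrm{Err}_d(\alpha,n,N)\ge c\min\{1,\ 1.05^d\sqrt\alpha\}.
$$

The proofs are in Appendices B.3 and B.4. The upper bound in Theorem 3 holds for every dominating score. The lower bounds hold for all three scores of Section 3. They use i.i.d. binary problems with THR, and $z=u$ when $d=1$.

Together with Theorem 2, Theorem 4 gives $\mathrm{Err}_d\asymp\sqrt\alpha$ for each fixed $d\ge2$. It also shows that the worst case is bounded away from zero once $d\ge11\log(1/\alpha)$, which supports matching on a scalar.

The square root has a simple source. A region of probability $p$ can be placed so that its labeled points donate almost only within the region. It then holds a share of order $p^2$ of the pooled scores, and can be missed entirely when this share is below $\alpha$. On the line, the points that separate the region must lie between its pieces, and this raises the smallest possible share to about $\frac14p^2\log(1/p)$.

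### 4.3 One-sided matching is valid

*One-Sided Matching* (OSM) has three steps.

1. Arrange the pseudo scores in increasing order around a circle. The donor of an unlabeled point is the last labeled point before it.
2. Compute a dominating score for each unlabeled point, and apply the guard.
3. Take the $\lceil(1-\alpha)(N+1)\rceil$-th smallest of these $N$ scores as the threshold, or $+\infty$ if there are too few.

Except where the circle wraps around, $u_i>u_j$, so the clipped score is exactly the NNM formula.

**Theorem 5 (Validity).** *For every exchangeable law and all $n$, $N$ and $\alpha$, OSM has miscoverage at most $\alpha$. If step 3 is replaced by the pooled SemiCP threshold, the miscoverage is at most $\alpha\big(1+\frac n{N+1}\big)$.*

The proof is in Appendix B.5. OSM also keeps the benefit that motivates SemiCP. Let $\mathcal D$ denote all the calibration data.

**Proposition 6 (Average coverage gap).** *Suppose the data are i.i.d. and that $s$ and $u$ have continuous distributions. Let $\tau$ be a $(1-\alpha)$-quantile of $s$. For any $a$, put $\varepsilon=\mathbb P(\mathbf 1\{s>\tau\}\ne\mathbf 1\{u>a\})$. Then OSM with the copy score satisfies, for a universal $C$,*
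$$
\mathbb E\big|\mathbb P(\text{miss}\mid\mathcal D)-\alpha\big|\le C\Big(\sqrt{\frac\varepsilon n}+\frac{\log(2n)}n+\frac1{\sqrt N}\Big).
$$

The proof is in Appendix B.6. For comparison, the gap of split conformal prediction has order $\sqrt{\alpha(1-\alpha)/n}$, however informative the pseudo score is.

## 5. Conclusion

Three nearly identical matching rules have very different guarantees. NNM has essentially none. Clipped NNM has worst-case miscoverage about $\sqrt{8\alpha/\log(1/\alpha)}$. One-sided matching is valid at the nominal level under exchangeability.

**Limitations.** Our hard distributions depend on the sample sizes and have structure at many scales, so they do not contradict the benchmark results of [3]. We report no experiments, and we do not claim that OSM has as small a variance as NNM on typical data. For $d\ge2$ we do not determine the leading constant.

---

# Supplementary Material

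## A. Notation and Lemmas

In proofs under exchangeability we condition on the unordered collection of all $M$ data points and index it by $[M]$. Then $L$ is a uniform $n$-subset and $t$ is uniform outside $L$. Equivalently, $B=L\cup\{t\}$ is a uniform $(n+1)$-subset and $t$ is uniform in $B$.

Fix a total order $\succ$ on $[M]$ such that $i\succ j$ implies $s_i\ge s_j$. For $i\in B$, let $w_i(B)$ be the number of points of $[M]$, including $i$, whose nearest point of $B$ is $i$.

**Lemma 1 (Few cells are small).** *For every $L$ and every integer $k\ge0$, at most $\kappa_dnk$ points $t\notin L$ satisfy $w_t(L\cup\{t\})\le k$.*

*Proof.* Fix $j\in L$, and let $Q$ be the set of such points whose nearest labeled point is $j$. Translate so that $z_j=0$. Choose $t\in Q$ of smallest norm, and delete from $Q$ every $i$ for which $z_i$ makes an angle below $60^\circ$ with $z_t$. Each deleted point satisfies
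$$
\|z_i-z_t\|^2<\|z_i\|^2+\|z_t\|^2-\|z_i\|\|z_t\|\le\|z_i\|^2,
$$
so it is counted by $w_t(L\cup\{t\})$. Thus at most $k$ points are deleted. Repeat until $Q$ is empty. The chosen points have pairwise angles at least $60^\circ$, so there are at most $\kappa_d$ rounds. Now sum over $j$. ∎

For $d=1$, a *run* is a set of points that are consecutive in the order of $z$.

**Lemma 2 (Runs).** *Let $d=1$ and $A\subseteq[M]$, and label each point independently with probability $\pi$. Suppose a point $i$ in a run $Q$ has at least $h$ points of $A\cap Q$ weakly to its left and at least $h$ weakly to its right. Then there is an event $F_{i,Q}$, determined by $L\cap Q$ and of probability at least $h\pi(1-\pi)^{|Q|}$, on which the labeled point nearest to $i$ lies in $A$.*

*Proof.* Take the closed interval centered at $z_i$ that reaches the nearer end of $Q$. It contains only points of $Q$. It contains all points of $Q$ on one side of $i$, and so at least $h$ points of $A$. Let $F_{i,Q}$ be the event that exactly one point of $Q$ is labeled and that it is one of these points of $A$. ∎

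**Lemma 3 (Binary instances).** *Consider i.i.d. binary data with $f=(1-u,u)$, $u\in(0,\frac12)$, and the THR score. Call a point wrong if its label is 2 and correct otherwise, and let $p$ be the probability of being wrong. Let $H$ count the wrong labeled points and the unlabeled points with wrong donors. Then each score of Section 3 has miscoverage at least $p\,\mathbb P(1+H\le\alpha M)$.*

*Proof.* A correct point has $s=u<\frac12$. An unlabeled point with a correct donor receives $u_i$, $\max(u_i,u_j)$ or $u_j$, all below $\frac12$. A wrong test point has $s_t>\frac12$, so $R\le1+H$. The test point is independent of $H$, and (1) applies. ∎

## B. Proofs

### B.1 Proof of Theorem 1

Let $x=(V,V')$ be uniform on $[0,1]^2$, and fix $\beta\in(0,\frac12)$. For large $\rho$, put $a=e^{-\rho(1+V)}$, $b=e^{-3\rho}V'$ and $\eta=1/\rho$. Define
$$
f=\begin{cases}(1-\beta+a,\ \ \beta-\eta-b,\ \ \eta+b-a)&\text{for THR},\\ (1-\beta-a,\ \ \beta-\eta+a+b,\ \ \eta-b)&\text{for APS}.\end{cases}
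$$
In both cases $f_1>f_2>f_3>0$. Moreover $u=u_0-a$ and $S(x,2)=s_0+b$, where $u_0<s_0$ do not depend on $x$. For (a), every label is 2. For (b), labels are drawn from $f$. In both parts, the probability that any of the $M$ labels equals 3 tends to zero as $\rho\to\infty$.

Let $G$ be the number of unlabeled points whose $V$ exceeds that of every labeled point. By symmetry,
$$
\mathbb EG=\frac N{n+1},\qquad \mathbb P(G\ge g)=\frac{\binom{n+N-g}{n}}{\binom{n+N}{n}}\le\Big(1-\frac g{n+N}\Big)^n .
$$

With probability tending to one, any two values $a_i$ differ by a factor greater than 2. Suppose this holds and no label equals 3. An unlabeled point $i$ that is not counted by $G$ has a labeled point with $a_j<a_i/2$, at distance less than $a_i$. Every labeled point with $a_j>2a_i$ is farther away. So its donor satisfies $u_i-u_j<-a_i/2$, and
$$
\tilde s_i^{\,\rm nnm}<s_0+e^{-3\rho}-\tfrac12e^{-2\rho}<s_0 .
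$$
If $y_t=2$, it follows that $R\le G+K$, where $K=1+\#\{j\in L:s_j\ge s_t\}\le n+1$.

In (a), $K$ is uniform on $[n+1]$ and independent of $G$. The miscoverage therefore has lower limit at least
$$
\mathbb E\min\Big\{1,\frac{(r-G)_+}{n+1}\Big\}\ge\min\Big\{1,\frac r{n+1}\Big\}\Big(1-\frac{\mathbb EG}r\Big).
$$
If $r>n$, then $G+K\le r$ unless $G\ge r-n$. That event has probability at most $q$ and is independent of the test point. Finally, $\mathbb P(y_t=2)$ equals 1 in (a) and tends to $\beta$ in (b). ∎

### B.2 Proof of Theorem 2

For $i\in B$, write $w_i=w_i(B)$ and $T_i=\sum_{j\in B,\,j\succeq i}w_j$. Every point counted by some $w_j$ with $j\succ t$ has pooled score at least $s_t$. Hence $R\ge1+T_t-w_t$, and with the guard $R\ge T_t$.

Let $E=\{T_t\le\alpha M\}$ and $q=\mathbb P(E)$. By (1), the guarded miscoverage is at most $q$. Given $B$, at most one $i\in B$ has $T_i-w_i\le\alpha M<T_i$. So the unguarded miscoverage is at most $q+1/(n+1)$.

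It remains to bound $q$. Since $\sum_{i\in B}w_i\mathbf 1\{T_i\le\alpha M\}\le\alpha M$, conditioning on $B$ gives
$$
\mathbb E[w_t\mathbf 1_E]\le\frac{\alpha M}{n+1}.
$$
Conditioning instead on $L$, Lemma 1 gives $\mathbb P(w_t\le k)\le ck$ with $c=\kappa_dn/(N+1)$. Therefore
$$
\mathbb E[w_t\mathbf 1_E]=\sum_{k\ge0}\mathbb P(E,\ w_t>k)\ge\sum_{k\ge0}(q-ck)_+\ge\frac{q^2}{2c}+\frac q2\ge\frac{q^2M}{2\kappa_dn}.
$$
The second inequality is the trapezoid rule for a convex function. The last uses $q\ge q^2$ and $\kappa_d\ge1$. Comparing the two displays gives $q^2\le2\kappa_d\alpha$. ∎

### B.3 Proof of Theorem 3

Write $p_*=\sqrt{8\alpha/\log(1/\alpha)}$ and fix $\delta\in(0,\frac1{100})$. All limits are as $\alpha\to0$, uniformly in $n$ and $N$. If $p=cp_*$ for a constant $c$, and $\Lambda=\log(1/p)$, then
$$
p^2\Lambda/4=(c^2+o(1))\,\alpha. \tag{3}
$$

**Upper bound.** Let $p=(1+5\delta)p_*$, and let $A$ consist of the top $\lceil pM\rceil$ points under $\succ$. Let $W$ count the points of $[M]$ whose nearest labeled point lies in $A$, a labeled point being its own nearest. If $t\notin A$, then $R\ge W$. Hence
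$$
\mathbb P(\text{miss})\le p+1/M+\mathbb P(W\le\alpha M).
$$
As $1/M\le\alpha^2$, it suffices to show that the last term is $o(p)$.

Label the points independently with probability $\pi=n/M\le\alpha$ instead. Then $|L|$ has mean and mode $n$ and variance at most $n$, so Chebyshev's inequality gives $\mathbb P(|L|=n)\ge1/(7\sqrt n)$. This change therefore costs at most a factor $7\sqrt n$.

Cut the sorted points into consecutive blocks of $\ell=\lfloor(1-\delta)\Lambda/\pi\rfloor$ points, the last possibly shorter. Then
$$
\#\text{blocks}\le(1+o(1))\frac n{(1-\delta)\Lambda},\qquad(1-\pi)^\ell\ge(1-o(1))\,p^{1-\delta}.
$$
Consider a block with $K\ge1$ points of $A$. Let $I$ be the run from its $\lceil\delta K\rceil$-th leftmost to its $\lceil\delta K\rceil$-th rightmost point of $A$. Then $I$ contains $K'\ge(1-2\delta)K$ points of $A$. Each point of $I$ has at least $\delta K$ of the block's points of $A$ weakly on each side. Call the block *long* if $|I|>p^{\delta/2}/\pi$ and *short* otherwise.

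In each of two cases, we bound $W$ below by a sum of independent variables in $[0,b]$, one per block, whose total mean $\mu$ satisfies, for small $\alpha$,
$$
\mu\ge(1+\delta)\alpha M,\qquad\mu/b\ge\alpha n\,p^{-\delta/4}. \tag{4}
$$

*Case 1: long blocks contain at least $\delta|A|$ points of $A$.* For each long block $Q$, use $\sum_{i\in I}\mathbf 1_{F_{i,Q}}$ from Lemma 2, with $b=\Lambda/\pi$. Then
$$
\mu\ge\sum_{\rm long}\frac{p^{\delta/2}}\pi\cdot\delta K\pi(1-\pi)^\ell\ge(1-o(1))\,\delta^2p^{2-\delta/2}M .
$$
By (3), this exceeds $\alpha M\Lambda p^{-\delta/4}$ for small $\alpha$, which gives (4).

*Case 2: short blocks contain at least $(1-\delta)|A|$ points of $A$.* For each short block, use $\sum_{i\in A\cap I}\mathbf 1_{F_{i,I}}$, with $b=p^{\delta/2}/\pi$. Its mean is at least
$$
(1-p^{\delta/2})\,\pi\sum_{k=1}^{K'}\min(k,K'+1-k)\ge(1-o(1))\,\pi K'^2/4 .
$$
We have $\sum_{\rm short}K'\ge(1-3\delta)pM$. Cauchy–Schwarz and the bound on the number of blocks give
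$$
\mu\ge(1-o(1))(1-7\delta)\,Mp^2\Lambda/4 .
$$
Since $(1-7\delta)(1+5\delta)^2\ge1+2\delta$, (3) again gives (4).

By (4) and the Chernoff bound, the original probability satisfies
$$
\mathbb P(W\le\alpha M)\le7\sqrt n\,\exp\big(-c_\delta\,\alpha n\,p^{-\delta/4}\big)
$$
for some $c_\delta>0$. This is $o(p)$ uniformly over $n\ge1/\alpha$.

**Lower bound.** Let $p=(1-2\delta)p_*$ and $J=\lfloor n/((1+\delta)\Lambda)\rfloor$. Put $\lambda=n/J=(1+\delta+o(1))\Lambda$.

Draw independently a uniform cluster $C\in[J]$, a uniform sign $\sigma$, a uniform $V\in[0,1]$, and a mark that is "wrong" with probability $p$. In Lemma 3, take $z=u=\zeta/(2J+2)$, where
$$
\zeta=\begin{cases}C+\frac1{10}\sigma e^{-\rho V}&\text{for a wrong point},\\ C+\frac1{10}\sigma e^{-\rho(2+V)}&\text{for a correct point}.\end{cases}
$$
Almost surely, for all large $\rho$, an unlabeled point $i$ has a wrong donor only if one of the following holds.

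1. The point $i$ is wrong, and some wrong labeled point $j$ has the same cluster and sign, with $V_j>V_i$.
2. The cluster of $i$ has no correct labeled point, and it or an adjacent cluster has a wrong labeled point.
3. The cluster of $i$ and an adjacent cluster both have no correct labeled point.

To see this, suppose first that the cluster of $i$ has a correct labeled point. That point is closer to $i$ than every wrong labeled point, except those described in item 1. If the cluster has none, and items 2 and 3 fail, then an adjacent cluster has a correct labeled point within $\zeta$-distance $1.2$. All wrong labeled points are then at distance at least $1.8$.

These three events do not depend on $\rho$. Put $\theta=(1-(1-p)/J)^{n-1}=p^{1+\delta+o(1)}$. Items 2 and 3 have total probability at most $3p\lambda\theta+2\theta^2=o(\alpha)$. The expected number of wrong labeled points is $np\le p\alpha M$. By Markov's inequality, these contribute $o_P(\alpha M)$ to $H$.

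Given the labeled data, the number of unlabeled points satisfying item 1 is binomial, with $N$ trials and success probability at most
$$
\bar q=\sum_{j\in L}\mathbf 1\{j\text{ wrong}\}\,\frac{pV_j}{2J}.
$$
By (3), $\mathbb E\bar q=p^2\lambda/4\le(1-\delta)\alpha$ for small $\alpha$. Also $\operatorname{Var}\bar q=O(\alpha^2/(np))=o(\alpha^2)$. As $N\alpha\to\infty$, Chebyshev's inequality bounds this count by $(1-\delta+o_P(1))\alpha N$.

Let $\rho\to\infty$ and then $\alpha\to0$. Lemma 3 gives $\mathrm{Err}_1\ge(1-o(1))p$. Since $\delta$ was arbitrary in both bounds, the theorem follows. ∎

### B.4 Proof of Theorem 4

**Parameters.** A cap $\{x:\langle x,e\rangle\ge\frac12\}$ covers at most a fraction $e^{-(d-1)/8}$ of the unit sphere of $\mathbb R^{d-1}$ [17, Lemma 2.2]. So a maximal set of unit vectors with pairwise distances greater than 1 has at least $e^{(d-1)/8}$ elements. At least half of them lie strictly on one side of a generic hyperplane. Set
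$$
m=\min\{\lceil e^{(d-1)/8}/2\rceil,\ \lceil\alpha^{-2}\rceil\}.
$$
We obtain unit vectors $e_0,e_1,\dots,e_m\in\mathbb R^{d-1}$ with $\langle e_0,e_k\rangle>0$ for all $k\ge1$, and $\|e_k-e_{k'}\|>1$ for distinct $k,k'\ge1$.

Let $J=\lfloor n/(16\log(2m))\rfloor$, which is at least 1 because $n\ge1/\alpha\ge200$. Put
$$
\lambda=n/J\in[16\log(2m),\,32\log(2m)],\qquad p=\tfrac15\min\{1,\sqrt{m\alpha/\lambda}\}.
$$

**Geometry.** For each level $l\in[J]$, define one *correct site* $c_l=\rho^{2l}v_l$ and $m$ *wrong sites* $b_{l,k}=\rho^{2l+1}h_{l,k}$, where
$$
v_l=(1,\,-\eta l\,e_0),\qquad h_{l,k}=\big(\eta(l+\tfrac12)\langle e_0,e_k\rangle,\ e_k\big).
$$
Then $\langle v_j,h_{l,k}\rangle=\eta\langle e_0,e_k\rangle(l-j+\frac12)$ is positive for $j\le l$ and negative for $j>l$. Choose $\eta>0$ so small that $\|h_{l,k}-h_{l,k'}\|>\|h_{l,k}\|$ whenever $k\ne k'$. For large $\rho$ and all $j\le l$, we claim:

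- (G1) Seen from $c_l$, the site $c_j$ is strictly closer than every wrong site.
- (G2) Seen from $b_{l,k}$, the site $c_j$ is strictly closer than every other wrong site whose level is outside $[j,l-1]$.

To check these, fix the viewpoint $x$ and compare the values of $\gamma(y)=\|x\|^2-\|x-y\|^2=2\langle x,y\rangle-\|y\|^2$.

For $x=c_l$, we have $\gamma(c_j)>0$ because $\langle v_j,v_l\rangle>0$. Wrong sites of level below $l$ have negative inner product with $x$, and the others have norm above $2\|x\|$. All of them have $\gamma<0$.

For $x=b_{l,k}$, the value $\gamma(c_j)$ is positive and of order $\rho^{2l+2j+1}$. Wrong sites of level below $j$ have $\gamma=O(\rho^{2l+2j})$. The other wrong sites of level $l$ have $\gamma<0$ by the choice of $\eta$, and those of higher level have norm above $2\|x\|$. This proves both claims.

**Distribution.** Give each correct site mass $(1-p)/J$ and each wrong site mass $p/(Jm)$. Spread each mass uniformly over a ball small enough to preserve (G1) and (G2). This is the law of $z$. Take $u$ independent and uniform on $(0,\frac12)$, and assign label 2 exactly at the wrong sites.

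Consider an unlabeled point at level $l$. Apply (G1) and (G2) to the largest $j\le l$ for which $c_j$ holds a labeled point, if there is one. The donor can be wrong only if one of the following holds.

1. None of $c_1,\dots,c_l$ holds a labeled point.
2. The point is wrong, and its own site holds a labeled point.
3. The point is wrong and, for some $g\ge1$, level $l-g$ holds a wrong labeled point while $c_{l-g+1},\dots,c_l$ hold no labeled point.

Put $\theta=e^{-\lambda/2}$. Any $g$ correct sites are avoided by $n-1$ draws with probability at most $\theta^g$. Also $\sum_{g\ge1}\theta^g\le2\theta\le1/m$ and $2\lambda\theta\le1/10$.

Averaged over $l$, item 1 has probability at most $2\theta/J=2\lambda\theta/n\le\alpha/10$. Items 2 and 3 each have probability at most $p^2\lambda/m\le\alpha/25$. Since $1\le\alpha^2M$ and $n\le\alpha M$,
$$
\mathbb E[1+H]\le1+np+0.18\,\alpha N\le\alpha M/2 .
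$$
Markov's inequality and Lemma 3 give miscoverage at least $p/2$. Finally, $e^{1/8}>1.05^2$ implies that $m/\lambda\ge c'\min\{1.05^{2d},1/\alpha\}$ for a universal $c'>0$. ∎

### B.5 Proof of Theorem 5

Arrange $[M]$ on the circle. For $j\in B$, let $h_j$ be the number of points strictly between $j$ and the next point of $B$. Define
$$
D=1+\sum_{j\in B,\ j\succeq t}h_j .
$$
By domination and the guard, at least $D-1$ unlabeled scores are at least $s_t$. So a miss implies $D\le\alpha(N+1)$. With the pooled threshold, it implies $D\le\alpha M$. It suffices to show that $\mathbb P(D\le k)\le k/(N+1)$ for all $k\ge0$.

Let $t'$ be the next point of $B$ after $t$, and let $L'=B\setminus\{t'\}$. The map $(L,t)\mapsto(L',t')$ fixes $B$ and advances the marked point by one step, so it is a bijection. Hence, given $L'$, the point $t'$ is uniform on the $N+1$ points outside $L'$.

Match these $N+1$ points to their one-sided donors in $L'$. List them in $\succ$-decreasing order of donor, and list points that share a donor in circular order starting from that donor. The list depends only on $L'$. So the position $D'$ of $t'$ in it is uniform on $[N+1]$.

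The donor of $t'$ in $L'$ is $t$, and $t'$ is the $(h_t+1)$-th point after $t$. Every other $j\in L'$ still has exactly $h_j$ recipients. Therefore
$$
D'=1+h_t+\sum_{j\in L',\ j\succ t}h_j=D-h_{t'}\mathbf 1\{t'\succ t\}\le D ,
$$
and $\mathbb P(D\le k)\le\mathbb P(D'\le k)\le k/(N+1)$. ∎

### B.6 Proof of Proposition 6

We may assume $n\ge2$. Only the order of the pseudo scores matters, so we may also assume that $u$ is uniform on a circle of length 1. Let $g_j$ be the gap from $u_j$ to the next labeled point. For an event $A$ concerning $(u,s)$, put $W(A)=\sum_{j\in L}g_j\mathbf 1\{(u_j,s_j)\in A\}$.

The first and second gaps after $j$ are each $\mathrm{Beta}(1,n-1)$ and independent of $(u_j,s_j)$. In particular, $\mathbb EW(A)=\mathbb P(A)$. Deleting $j$ changes $W(A)$ by at most $g_j$, and changes it only if $j$ or its predecessor lies in $A$. The Efron–Stein inequality gives
$$
\operatorname{Var}W(A)\le2n\,\mathbb P(A)\,\frac2{n(n+1)}\le\frac{4\,\mathbb P(A)}n .
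$$
For the arc $I=\{u>a\}$, the error $|W(I)-\mathbb P(I)|$ is at most the sum of the gaps following its two endpoints. So it has second moment $O(n^{-2})$.

Condition on the test point. Let $A=\{s\ge s_t\}$ and $v=\mathbb P(A)$, so that $\mathbb P(A\triangle I)\le\varepsilon+|v-\alpha|$. Writing $W(A)=W(I)+W(A\setminus I)-W(I\setminus A)$ gives
$$
\mathbb E(W(A)-v)^2\le C\big((\varepsilon+|v-\alpha|)/n+n^{-2}\big).
$$

OSM misses exactly when $\hat v:=(1+\#\{i:\tilde s_i\ge s_t\})/(N+1)\le\alpha$. Given the labeled data, this count is binomial. Its success probability differs from $W(A)$ by at most the gap following $u_t$. Thus, with $\sigma^2=\varepsilon/n+n^{-2}+N^{-1}$,
$$
\mathbb E(\hat v-v)^2\le C\big(\sigma^2+|v-\alpha|/n\big).
$$

The events $\{\hat v\le\alpha\}$ and $\{v\le\alpha\}$ can differ only if $|\hat v-v|\ge|v-\alpha|$. Unconditionally, $v$ is uniform on $[0,1]$. By Markov's inequality, the two events differ with probability at most
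$$
2\int_0^1\min\Big\{1,\ \frac{C\sigma^2}{x^2}+\frac C{nx}\Big\}\,dx=O\Big(\sigma+\frac{\log(2n)}n\Big).
$$
Since $\mathbb P(v\le\alpha\mid\mathcal D)=\alpha$, this probability bounds $\mathbb E|\mathbb P(\text{miss}\mid\mathcal D)-\alpha|$. ∎
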